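# Tight Data Poisoning Bounds for SGD on Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much clean label poisoning stochastic gradient descent (SGD) tolerates when it trains a wide two-layer ReLU network on data with neural tangent margin $\gamma$. The guarantee of Wang, Mianjy and Arora (2021) needs an upper bound on the width, and a total perturbation $S=\tilde O(\gamma^2\sqrt n)$ on $n$ examples. We remove both restrictions. At every sufficiently large width, the test error is $\tilde O\big(\frac{1+S}{\gamma^2n}+\frac{k}{\gamma n}\big)$, where $k$ further examples may be replaced arbitrarily. The dependence on $S$ is tight for SGD. Just beyond the tolerable budget, we exhibit an attack that defeats all sufficiently wide networks but not moderately wide ones. Finally, projecting each neuron onto a ball improves $S/(\gamma^2n)$ to $S/(\gamma n)$, which is optimal for any algorithm up to logarithmic factors.

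## 1. Introduction

Training data often come from sources that the learner does not control. It is therefore important to know how much corruption an ordinary training algorithm absorbs, and whether the answer deteriorates as the model grows.

Wang et al. (2021) studied these questions for two-layer ReLU networks trained by SGD on data with margin $\gamma$ for the neural tangent kernel (NTK). Their main theorem gives test error $\tilde O(1/(\gamma^2\sqrt n))$ under input perturbations of total norm $S$. Up to logarithms, it requires each perturbation to have norm at most $\gamma/\sqrt d$, and the width $m$ to satisfy
$$\gamma^{-8}\lesssim m\lesssim n/(\gamma^4S^2).$$
This window is empty once $S$ exceeds about $\gamma^2\sqrt n$. They left open whether very wide networks really fail. Our contributions are the following.

- In Section 2, we give an online-to-batch conversion for iterates that may depend on future examples, as happens when the adversary reads the whole sample first.
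- In Section 3.1, we prove a guarantee with no upper bound on the width and no dependence on the dimension. At the error rate and minimum width of Wang et al., it allows a budget larger by a factor $\gamma^{-2}$. It remains nontrivial for budgets linear in $n$.
- In Section 3.2, we prove a matching lower bound for SGD, and show that increasing the width can turn success into failure. Thus excessive width is harmless within the budgets of Section 3.1, and can be harmful just beyond them.
- In Section 3.3, we show that a per-neuron projection attains the minimax error under clean label attacks, at width $\tilde O(\gamma^{-4})$.

### 1.1. Problem Setup

The clean examples $z_t=(x_t,y_t)$, $0\le t<n$, are i.i.d. from a distribution $\mathcal D$ on $\{x\in\mathbb R^d:\|x\|=1\}\times\{\pm1\}$. An adversary turns them into examples $(\tilde x_t,\tilde y_t)$ with $\|\tilde x_t\|\le R$, where $R\in[1,2]$. The learner processes these once, in order. Write $\epsilon_t=\|\tilde x_t-x_t\|$.

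**Definition ($(B,S,k)$-attack).** An adversary mounts a $(B,S,k)$-attack if there is always a set $J$ of at most $k$ indices such that
$$\tilde y_t=y_t\ \text{ for } t\notin J,\qquad \sum_{t\notin J}(\epsilon_t-B)_+\le S .$$

Regimes A and B of Wang et al. are $(0,S,0)$- and $(B,0,0)$-attacks. Their Regime C, random label flips, is a $(0,0,k)$-attack when at most $k$ flips occur.

The adversary is computationally unbounded and knows the whole sample and its order. As in Wang et al., it does not see the learner's initialization, which is independent of the clean and poisoned samples jointly. We call the adversary *online* if $(\tilde x_t,\tilde y_t)$ depends only on $z_0,\dots,z_t$ and independent randomness.

For a confidence parameter $\delta\in(0,1)$, put
$$\Lambda=\ln(3n)+\sqrt{\ln(1/\delta)} .$$
Then $\Lambda\ge1$, $e^{-\Lambda}\le1/n$ and $\ln(n/\delta)\le\Lambda^2$. The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants. The symbols $\lesssim$ and $O$ hide absolute constants, and $\tilde O$ also hides logarithms. Matrices carry the Frobenius norm.

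### 1.2. Related Work

**Learning from corrupted data.** The closest work is Wang et al. (2021), with which we compare in Section 3.1. Frei et al. (2021) obtain error $\tilde O(\mathrm{OPT}/\gamma)$ for leaky ReLU networks of any width under adversarial label noise, where $\gamma$ is a *linear* margin. Servedio (2003) obtains a similar trade-off for halfspaces with malicious noise. Our term $k/(\gamma n)$ is the NTK counterpart of these bounds.

**Shortcuts and non-robust features.** The idea that small perturbations can make a network rely on a misleading feature appears in Ilyas et al. (2019) and Yu et al. (2022). Yuan & Wu (2021) compute poisoning attacks using the NTK. Our hard instance quantifies this idea through two known facts. The ReLU tangent feature map is not Lipschitz (Bietti & Mairal, 2019), and the odd part of a bias-free two-layer ReLU network is linear (Basri et al., 2019).

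**Gradient methods for wide networks.** The margin assumption is due to Nitanda & Suzuki (2019) and Ji & Telgarsky (2020). Lemma 4.1(i)–(iii) and Lemma 4.2 below adapt the analysis of the latter. On clean data, smaller widths suffice under other initializations or parameterizations (Munteanu et al., 2022; Telgarsky, 2022). Projection onto a neighborhood of the initialization was used by Gao et al. (2019) to analyze adversarial training.

## 2. Warm-up: From Training Mistakes to Test Error

Let $I_t\in\{0,1\}$ be adapted, with conditional means $p_t$. Then $\exp\sum_t(p_t/2-I_t)$ is a supermartingale, so with probability at least $1-\delta$,
$$\sum_tp_t\le2\sum_tI_t+2\ln(1/\delta).\tag{1}$$
This standard bound converts mistakes on $z_t$ into test error when the $t$-th iterate is independent of $z_t$. That holds for online adversaries, but a general adversary can encode $z_t$ in earlier perturbations. For linear predictors, the next result replaces independence by a bound on how much the iterates drift.

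Fix a closed convex set $\mathcal C\ni0$ in a Euclidean space and a number $H\ge0$. Fix also a margin function $\mu(z;V)=\mu_0(z)+\langle\psi(z),V\rangle$ with $\|\psi(z)\|\le1$.

**Theorem 2.1 (Conversion with look-ahead).** Let $V_0=0,V_1,\dots,V_n$ be random, with arbitrary dependence on the i.i.d. sample $(z_t)$. Let $E$ be an event on which all $V_t\in\mathcal C$ and
$$\sum_{t<n}\sup\Big\{\|V_{t+1}-U\|^2-\|V_t-U\|^2:\ U\in\mathcal C,\ |\langle\psi(z_t),V_t-U\rangle|\le1\Big\}\le H.\tag{2}$$
Then, outside an event of probability at most $\delta$, $E$ implies
$$\sum_{t<n}\mathbb P_{z\sim\mathcal D}\big(\mu(z;V_t)\le1\big)\le6\sum_{t<n}\mathbb 1[\mu(z_t;V_t)\le3]+4H\ln(4n+1)+4\ln\frac2\delta+8 .$$

The proof, in Section 4.1, extends the construction of covers from mistake bounds (Zhang, 2002) to a moving target.

## 3. Neural Networks

We use the network, initialization and loss of Wang et al.:
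$$f(x;W)=\frac1{\sqrt m}\sum_{s=1}^ma_s\sigma(w_s^\top x),\qquad\sigma(u)=\max\{u,0\},\qquad\ell(u)=\ln(1+e^{-u}).$$
The signs $a_s$ are uniform and stay fixed, and $w_{s,0}\sim\mathcal N(0,I_d)$, all independently. The gradient $\nabla f(x;W)$ has rows $a_s\mathbb 1[w_s^\top x\ge0]x/\sqrt m$, so $\langle\nabla f(x;W),W\rangle=f(x;W)$. The SGD update is
$$W_{t+1}=W_t+\eta q_tg_t,\qquad g_t=\tilde y_t\nabla f(\tilde x_t;W_t),\qquad q_t=-\ell'\big(\tilde y_tf(\tilde x_t;W_t)\big)\in(0,1).$$
Let $L(W)=\mathbb P_{\mathcal D}(yf(x;W)\le0)$ and $\bar L=\frac1n\sum_{t<n}L(W_t)$.

**Assumption 1** (Ji & Telgarsky, 2020). There are $\gamma>0$ and $\bar v:\mathbb R^d\to\mathbb R^d$ with $\|\bar v(w)\|\le1$ for all $w$, such that
$$h(x):=\mathbb E_{w\sim\mathcal N(0,I_d)}\big[\langle\bar v(w),x\rangle\mathbb 1[w^\top x\ge0]\big]$$
satisfies $yh(x)\ge\gamma$ almost surely under $\mathcal D$.

Necessarily $\gamma\le1/2$. A constant $\bar v$ gives $h(x)=\langle\bar v,x\rangle/2$.

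### 3.1. SGD: all three regimes, with no upper bound on the width

**Theorem 3.1 (Robustness of SGD).** Under Assumption 1, consider a $(B,S,k)$-attack, and suppose that
$$m\ge\frac{C\Lambda^2}{\gamma^8},\qquad B\le\frac{c\gamma^2}{\Lambda},\qquad\eta\le\min\Big\{\frac1{R^2},\frac{\Lambda}{\gamma(S+k)}\Big\}.$$
Put
$$\mathcal E=\frac{\Lambda^2}{\eta\gamma^2n}+\frac{\Lambda S}{\gamma^2n}+\frac{\Lambda k}{\gamma n}.$$
Each of the following holds with probability at least $1-\delta$.

- (a) For an online adversary, $\bar L\lesssim\mathcal E$.
- (b) For any adversary, $\bar L\lesssim\mathcal E+\Lambda/(\gamma^2\sqrt n)$.
- (c) For any adversary, if $m\ge C\Lambda^4/\gamma^8$, then $\bar L\lesssim(1+\eta\ln n)\,\mathcal E$.

The largest permitted step size gives
$$\mathcal E\lesssim\frac{\Lambda^2+\Lambda S}{\gamma^2n}+\frac{\Lambda k}{\gamma n}.$$
We now compare with the three theorems of Wang et al.

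*Regime A.* With their step size $\eta=1/(R^2\sqrt n)$, part (b) gives their rate $\Lambda^2/(\gamma^2\sqrt n)$ for all $S\le\Lambda\sqrt n$ and all $m\ge C\Lambda^2/\gamma^8$. Their Theorem 3.1 has the same minimum width. In addition, it bounds the width from above, forces $S\lesssim\gamma^2\Lambda\sqrt n$, and needs every $\epsilon_t\le\tilde O(\gamma/\sqrt d)$.

*Regime B.* Their rate $\tilde O(1/(\gamma^2n))$ requires $B\lesssim1/\sqrt{md}$. This is at most of order $\gamma^4/\sqrt d$ and vanishes as $m\to\infty$. Parts (a) and (c) give that rate for $B\le c\gamma^2/\Lambda$, however large $m$ and $d$ are.

*Regime C.* They allow random label flips at rate $\tilde O(1/(\gamma\sqrt n))$. Theorem 3.1 allows any fraction $\beta$ of the examples to be replaced adversarially, with additional error $\tilde O(\beta/\gamma)$.

### 3.2. Beyond the budget: wide networks fail and narrower ones succeed

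Let $\gamma\le1/20$, $\kappa=2\gamma$, $b=7\kappa^2$ and $\alpha=\sqrt{1-\kappa^2-b^2}$. Then $b\le\kappa$ and $\alpha^2\ge4/5$. For signs $\xi,y,\zeta$, define
$$x(\xi,y,\zeta)=(\xi\alpha,\ y\kappa,\ \xi y\zeta b)\in\mathbb R^3 .$$
Let $\mathcal D_p$ be the law of $(x(\xi,y,\zeta),y)$ when the signs are independent, $\xi$ and $y$ are uniform, and $\mathbb P(\zeta=1)=p$. It satisfies Assumption 1 with $\bar v\equiv e_2$.

The *reflection attack* changes $\zeta=1$ to $\zeta=-1$. It is online, preserves labels and norms, and moves each point by at most $2b=56\gamma^2$.

**Theorem 3.2 (Lower bound for SGD).** Let $\delta\le1/10$, $\eta\le1$ and $m\ge C\Lambda^2/\gamma^8$.

- (a) On $\mathcal D_1$ under the reflection attack, with probability at least $1/2-\delta$, $L(W_t)\ge1/4$ for all $t\le n$.
- (b) For every $S$, there are $p$ and an online $(0,S,0)$-attack on $\mathcal D_p$ such that, with probability at least $1/5$,
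$$L(W_t)\ge\frac14\min\Big\{1,\frac S{112\gamma^2n}\Big\}\quad\text{for all }t\le n.$$

Hence the condition on $B$ and the term in $S$ in Theorem 3.1 are both tight up to logarithms. The failure in part (a) is caused by the width.

**Theorem 3.3 (Moderate width survives).** Let $\eta\le1$ and $C\Lambda^4\le m\le c/(\gamma\Lambda)^4$. On $\mathcal D_1$ under the reflection attack, with probability at least $1-\delta$,
$$\bar L\lesssim\frac{\Lambda^2}{\eta\gamma^2n}.$$

For example, take $\eta=1$, $\delta=1/10$, $n=\lceil\gamma^{-3}\rceil$ and $\gamma\to0$. The error bound tends to zero at the widths of Theorem 3.3. With the same distribution, attack and step size, every width above $C\Lambda^2/\gamma^8$ has error at least $1/4$ with probability at least $2/5$.

### 3.3. Projected SGD: the minimax rate

Let
$$\mathcal B(A)=\{W:\|w_s-w_{s,0}\|\le A/\sqrt m\text{ for all }s\}.$$
*Projected SGD* follows each update by Euclidean projection onto $\mathcal B(\lambda)$, which acts on each neuron separately. Here $\lambda$ is an absolute constant times $\Lambda/\gamma$, fixed in (4) below.

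**Theorem 3.4 (Robustness of projected SGD).** Under Assumption 1, consider a $(B,S,k)$-attack with $B\le c\gamma/\Lambda$. Let $\eta=1/4$ and $m\ge C\Lambda^2/\gamma^4$. For an online adversary, with probability at least $1-\delta$, projected SGD satisfies
$$\bar L\lesssim\frac{\Lambda^2}{\gamma^2n}+\frac{\Lambda(S+k)}{\gamma n}.$$
If $m\ge C\Lambda^4/\gamma^4$, the same bound times $\ln(3n)$ holds for any adversary.

This algorithm does not need to know $S$ or $k$.

**Theorem 3.5 (Optimality).** Let $\gamma\le1/4$, $d\ge\gamma^{-2}$ and $S\ge0$. For every learning algorithm, some distribution satisfying Assumption 1 and some online $(0,S,0)$-attack force expected error at least
$$c\min\Big\{1,\frac1{\gamma^2n}+\frac S{\gamma n}\Big\}.$$
Likewise, some such distribution and some $(3\gamma,0,0)$-attack force expected error at least $1/2$.

## 4. Proofs

### 4.1. Proof of Theorem 2.1

Let $P$ be the sum on the left of the conclusion and $M$ the sum of indicators on the right. Put $u=H\ln(4n+1)+\ln(2/\delta)$.

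**1. Ghost sample.** Draw an i.i.d. sample $(z'_t)$ independent of everything else, and let $M'=\sum_t\mathbb 1[\mu(z'_t;V_t)\le1]$. Conditionally on everything else, $M'$ has mean $P$ and variance at most $P$. If $P\ge8$, Chebyshev's inequality gives $M'\ge P/2$ with probability at least $1/2$. So it suffices to prove
$$\mathbb P(E\text{ and }M'\ge3M+2u)\le\delta/2 .$$
Draw independent uniform signs $\omega_t$, and name the two examples of round $t$ by $z_t^{\omega_t}=z_t$ and $z_t^{-\omega_t}=z'_t$. By exchangeability, the signs are independent of the pairs $(z_t^+,z_t^-)$. Condition on the pairs.

**2. Tracking the iterates.** Suppose that $E$ holds, and start with $U=0$. In round $t$, while some $z\in\{z_t^+,z_t^-\}$ has $|\langle\psi(z),V_t-U\rangle|>1$, replace $U$ by $\Pi_{\mathcal C}(U\pm\psi(z))$, using the sign of that inner product. Let $U_t$ be the value at the end of the round.

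Each correction lowers $\|V_t-U\|^2$ by at least $1$. This quantity starts at $0$, and by (2) its increases between rounds total at most $H$. Hence there are at most $H$ corrections.

A correction is specified by a round, a member of the pair, and a sign. Thus $(U_t)$ belongs to a family of at most $(4n+1)^H$ sequences that depends only on the pairs.

**3. Union bound.** For a fixed sequence in this family, put
$$N=\sum_t\mathbb 1[\mu(z_t^{\omega_t};U_t)\le2],\qquad N'=\sum_t\mathbb 1[\mu(z_t^{-\omega_t};U_t)\le2].$$
The expectation $\mathbb E_\omega e^{(N'-3N)/2}$ is a product of factors equal to $1$, $e^{-1}$ or $(e^{1/2}+e^{-3/2})/2<1$. So $\mathbb P(N'\ge3N+2u)\le e^{-u}$, and the union of these events over the family has probability at most $\delta/2$. The sequence from step 2 has $N\le M$ and $N'\ge M'$, which proves the claim. ∎

### 4.2. Two lemmas

Let $\bar U$ have rows $a_s\bar v(w_{s,0})/\sqrt m$, so $\|\bar U\|\le1$. For $\|x\|=1$ and $\epsilon=\|\tilde x-x\|$, we have
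$$\mathbb P_w\big(\mathbb 1[w^\top x\ge0]\ne\mathbb 1[w^\top\tilde x\ge0]\big)\le\epsilon,\qquad|h(\tilde x)-h(x)|\le2\epsilon.\tag{3}$$
For $\epsilon<1$, the probability equals the angle between the vectors divided by $\pi$, and that angle is at most $\arcsin\epsilon$. For $\epsilon\ge1$ the first bound is trivial. The second follows by changing the inner product and the indicator in $h$ one at a time.

**Lemma 4.1.** There is an absolute constant $C_0\ge2$ with the following property. Let $A\ge\Lambda$, $m\ge\Lambda^2$ and $r=A/\sqrt m$. Fix $x,\tilde x$ with $\|x\|=1$ and $\|\tilde x\|\le2$, and let $\epsilon=\|\tilde x-x\|$. With probability at least $1-\delta/(20n)$, the following hold for both $u\in\{x,\tilde x\}$ and all $W,W'\in\mathcal B(A)$.

- (i) $|f(u;W_0)|\le C_0\Lambda$. If $u\ne0$, at most $C_0mr$ neurons satisfy $|w_{s,0}^\top u|\le r\|u\|$.
- (ii) Both $|\langle\nabla f(u;W),W_0\rangle-f(u;W_0)|$ and $|f(u;W)-\langle\nabla f(u;W_0),W\rangle|$ are at most $C_0A^2/\sqrt m$.
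- (iii) $|\langle\nabla f(u;W),\bar U\rangle-h(u)|\le C_0r$.
- (iv) $|\langle\nabla f(\tilde x;W)-\nabla f(x;W_0),W-W'\rangle|\le C_0(A\epsilon+A^2/\sqrt m)$.
- (v) If $\epsilon\le1/2$, then $|f(\tilde x;W)-f(x;W)|\le C_0A\epsilon$.

Part (v) is what removes the upper bound on the width. It replaces the worst-case Lipschitz estimate $O(\sqrt{md}\,\epsilon)$ used by Wang et al.

*Proof.* We use a constant number of concentration inequalities, each at failure level $c\delta/n$. In particular, by Bernstein's inequality, a sum of independent indicators is at most twice its mean plus $O(\Lambda^2)$. Note that $\Lambda^2\le mr$. Parts (i)–(iii) are trivial for $u=0$.

(i) For fixed $v$, the $\chi^2$ tail bound and $m\ge\Lambda^2$ give $\frac1m\sum_s(w_{s,0}^\top v)^2\lesssim\|v\|^2$. Apply this with $v=u$ and $v=\tilde x-x$. Hoeffding's inequality over the signs $a_s$ then gives
$$|f(u;W_0)|\lesssim\Lambda,\qquad|f(\tilde x;W_0)-f(x;W_0)|\lesssim\Lambda\epsilon .$$
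The count follows from $\mathbb P(|\mathcal N(0,1)|\le r)\le r$.

(ii) Only the neurons counted in (i) can change their activation on $u$ within $\mathcal B(A)$. Each contributes $O(r/\sqrt m)$ to either difference, and the others contribute zero. The total is $O(\sqrt m\,r^2)=O(A^2/\sqrt m)$.

(iii) At $W_0$, Hoeffding's inequality bounds the difference by $O(\Lambda/\sqrt m)=O(r)$. Each changed activation adds at most $2/m$.

(iv) By (3) and (i), the activations at $(\tilde x,W)$ and $(x,W_0)$ differ for $O(m\epsilon+mr)$ neurons. If $\tilde x=0$, this is trivial because $\epsilon=1$. The corresponding rows of the gradient difference have norm at most $2/\sqrt m$, and the other rows have norm at most $\epsilon/\sqrt m$. Every row of $W-W'$ has norm at most $2r$. Summing over rows gives the bound.

(v) For one neuron, let $p=w_{s,0}^\top x$, $v=w_{s,0}^\top(\tilde x-x)$ and $\Delta=(w_s-w_{s,0})^\top x$, so that $|\Delta|\le r$. Its contribution to
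$$[f(\tilde x;W)-f(x;W)]-[f(\tilde x;W_0)-f(x;W_0)]$$
has absolute value at most
$$m^{-1/2}\big(r\epsilon+|\sigma(p+v+\Delta)-\sigma(p+\Delta)-\sigma(p+v)+\sigma(p)|\big).$$
The second difference of $\sigma$ is at most $\min\{|\Delta|,|v|\}$ in absolute value, and it vanishes when all four arguments have the same sign. It is therefore bounded by
$$X_s=\min\{r,|v|\}\,\mathbb 1[|p|\le r+|v|],$$
which does not depend on $W$.

Write $v=\theta p+v'$, where $|\theta|\le\epsilon\le1/2$, the Gaussian $v'$ is independent of $p$, and $\mathbb E|v'|\le\epsilon$. If $X_s\ne0$, then $|p|\le2(r+|v'|)$, and so $|v|\le2\epsilon r+2|v'|$. Integrating over $p$ first,
$$\mathbb EX_s\le2\epsilon r+4\,\mathbb E\big[\min\{r,|v'|\}(r+|v'|)\big]\le10r\epsilon .$$
Since $0\le X_s\le|v|$, the $X_s$ are independent sub-Gaussian variables of scale $O(\epsilon)$. Hence $m^{-1/2}\sum_sX_s\le10A\epsilon+O(\Lambda\epsilon)$. Combining this with the bound at $W_0$ from the proof of (i) gives (v). ∎

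From now on, fix
$$C_1=2C_0+2,\qquad\lambda=2(C_1+1)\Lambda/\gamma.\tag{4}$$

**Lemma 4.2.** Let $\eta\le R^{-2}$ and $T\le n$. Suppose that there are $c_t\ge0$ with $\sum_tc_t\le S+k$ such that, for all $t<T$,
$$|\langle g_t,W_0\rangle|\le C_1\Lambda,\qquad\langle g_t,\bar U\rangle\ge\gamma/2-3c_t.\tag{5}$$
Then both SGD and projected SGD satisfy
$$\sum_{t<T}q_t\le2\lambda^2/\eta+6\lambda(S+k).$$
If also $\eta(S+k)\le\lambda$, then SGD satisfies $\|W_T-W_0\|\le4\lambda$ and $\eta\sum_{t<T}q_t\le14\lambda/\gamma$.

*Proof.* Let $\bar W=W_0+\lambda\bar U\in\mathcal B(\lambda)$. By (5), $\langle g_t,\bar W\rangle\ge\Lambda-3\lambda c_t$. Since $\ell$ is decreasing and 1-Lipschitz, $\ell(\langle g_t,\bar W\rangle)\le1/n+3\lambda c_t$. Convexity and $-\ell'\le\ell$ give
$$q_t\langle g_t,W_t-\bar W\rangle\le\ell(\langle g_t,\bar W\rangle)-q_t .$$
Also $\eta^2q_t^2\|g_t\|^2\le\eta q_t$, and projection does not increase the distance to $\bar W$. Thus
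$$\|W_{t+1}-\bar W\|^2\le\|W_t-\bar W\|^2-\eta q_t+2\eta(1/n+3\lambda c_t).$$
Summing,
$$\|W_T-\bar W\|^2+\eta\sum_{t<T}q_t\le2\lambda^2+6\eta\lambda(S+k),$$
which proves the first claim. If $\eta(S+k)\le\lambda$, the right side is at most $8\lambda^2$, so $\|W_T-W_0\|\le4\lambda$. For SGD, (5) then gives
$$4\lambda\ge\langle W_T-W_0,\bar U\rangle\ge\frac\gamma2\,\eta\sum_{t<T}q_t-3\lambda .\qquad∎$$

### 4.3. Proof of Theorems 3.1 and 3.4

Set $A=28\lambda/\gamma$ for SGD and $A=\lambda$ for projected SGD, and let $r=A/\sqrt m$. In both cases the hypotheses give
$$A^2/\sqrt m\le\Lambda,\qquad C_0r\le\gamma/4,\qquad B\le\frac1{2C_0A}\le\frac\gamma8 .$$
Define
$$\Gamma=\lambda^2/\eta+AS+\lambda k.$$
Up to constants, $\Gamma/n$ is $\mathcal E$ for SGD, and is the bound of Theorem 3.4 for projected SGD.

Let $G$ be the event that Lemma 4.1 holds for all $n$ pairs $(x_t,\tilde x_t)$. The pairs are independent of the initialization, so $\mathbb P(G)\ge1-\delta/20$. Steps 1 and 2 take place on $G$.

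**1. The iterates stay in $\mathcal B(A)$.** Let $c_t=(\epsilon_t-B)_+$ for $t\notin J$, and $c_t=1$ for $t\in J$. We claim that $W_t\in\mathcal B(A)$ implies (5) at time $t$.

The first inequality follows from Lemma 4.1(i) and (ii). For $t\notin J$, (3) and Lemma 4.1(iii) give
$$\langle g_t,\bar U\rangle\ge\gamma-2B-2c_t-\gamma/4\ge\gamma/2-2c_t .$$
For $t\in J$, we have $\langle g_t,\bar U\rangle\ge-2\ge\gamma/2-3$.

Projected SGD stays in $\mathcal B(A)$ by definition. For SGD, suppose that $W_t\in\mathcal B(A)$ for all $t<T$. Since $\eta(S+k)\le\lambda$, Lemma 4.2 bounds the length of each neuron's path up to time $T$ by
$$\frac{2\eta}{\sqrt m}\sum_{t<T}q_t\le r .$$
So $W_T\in\mathcal B(A)$, and the induction continues. For both algorithms we conclude that $\|W_t-W_0\|\le4\lambda$ for all $t\le n$, and that $\sum_tq_t\le6\Gamma$.

**2. Few clean examples have small margin.** Let $M=\#\{t:y_tf(x_t;W_t)\le4\}$. At most $2C_0AS$ indices $t\notin J$ have $\epsilon_t>1/(C_0A)$. For every other $t\notin J$, Lemma 4.1(v) gives $|f(\tilde x_t;W_t)-f(x_t;W_t)|\le1$. If such an index is counted in $M$, then $q_t\ge1/(1+e^5)$. Therefore
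$$M\le k+2C_0AS+(1+e^5)\sum_tq_t\lesssim\Gamma.\tag{6}$$

**3. Online adversaries.** Here $z_t$ is independent of the initialization and of everything before round $t$. So the indicator of $y_tf(x_t;W_t)\le0$ has conditional mean $L(W_t)$. Inequality (1) at level $\delta/2$, together with (6), gives $n\bar L\lesssim\Gamma$. This proves Theorem 3.1(a) and the first claim of Theorem 3.4.

**4. General adversaries at the minimum width.** Condition on the initialization. Let $\mathcal P$ be the set of sequences $(W_t)$ starting at $W_0$ in which each neuron's path has length at most $r$. On $G$, the SGD trajectory lies in $\mathcal P$.

Let $\varphi(u)=\min\{1,(1-u)_+\}$. By McDiarmid's inequality and symmetrization, with probability at least $1-\delta/2$ every sequence in $\mathcal P$ satisfies
$$\sum_tL(W_t)\le\sum_t\varphi(y_tf(x_t;W_t))+2\mathfrak R+\sqrt{n\ln(2/\delta)} .$$
Here $\mathfrak R=\mathbb E\sup_{\mathcal P}\sum_t\omega_t\varphi(y_tf(x_t;W_t))$, with independent uniform signs $\omega_t$.

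The contraction lemma states that $\mathbb E\sup_u\sum_t\omega_t\varphi_t(u_t)\le\mathbb E\sup_u\sum_t\omega_tu_t$ for 1-Lipschitz functions $\varphi_t$, where $u$ ranges over any subset of $\mathbb R^n$ (Shalev-Shwartz & Ben-David, 2014, Lemma 26.9). Apply it once to $\varphi$, and then to each neuron separately. Summation by parts and Doob's inequality give
$$\mathfrak R\le\frac1{\sqrt m}\sum_s\mathbb E\sup_{\mathcal P}\sum_t\omega_t(w_{s,t}-w_{s,0})^\top x_t\le\sqrt m\,r\;\mathbb E\max_j\Big\|\sum_{t>j}\omega_tx_t\Big\|\le2A\sqrt n .$$
Along the SGD trajectory, the sum of the $\varphi$ terms is at most $M$. So (6) proves Theorem 3.1(b).

**5. General adversaries at the fast rate.** The larger width ensures $C_0A^2/\sqrt m\le1$. Condition on the initialization. We apply Theorem 2.1 at level $\delta/2$, with $E=G$, $V_t=W_t-W_0$, and
$$\psi(z)=y\nabla f(x;W_0),\qquad\mu_0(z)=yf(x;W_0),\qquad\mathcal C=\{V:W_0+V\in\mathcal B(A),\ \|V\|\le4\lambda\}.$$
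To check (2), take $U\in\mathcal C$ with $|\langle\psi(z_t),V_t-U\rangle|\le1$. Both algorithms satisfy $\|V_{t+1}-U\|\le\|V_t+\eta q_tg_t-U\|$, so
$$\|V_{t+1}-U\|^2-\|V_t-U\|^2\le\eta q_t\big(1+2|\langle g_t,V_t-U\rangle|\big).$$
For $t\notin J$, Lemma 4.1(iv) bounds the absolute inner product by $2+C_0A\epsilon_t\le3+C_0Ac_t$. For $t\in J$, Cauchy–Schwarz bounds it by $16\lambda$. Hence (2) holds with $H=C\eta\Gamma$.

By Lemma 4.1(ii), $\mu(z_t;V_t)\le3$ implies $y_tf(x_t;W_t)\le4$. So at most $M$ indices have $\mu(z_t;V_t)\le3$.

Call a test point $x$ exceptional if Lemma 4.1(ii) fails at $x$ for some $W\in\mathcal B(A)$. By Fubini's theorem and Markov's inequality, the exceptional points have mass at most $1/n$ with probability at least $1-\delta/20$. At every other point, $yf(x;W_t)\le0$ implies $\mu(z;V_t)\le1$. Theorem 2.1 now gives
$$n\bar L\lesssim1+M+\eta\Gamma\ln(4n+1)+\Lambda^2\lesssim(1+\eta\ln n)\Gamma .$$
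This proves Theorem 3.1(c) and the second claim of Theorem 3.4. ∎

### 4.4. Proof of Theorem 3.2

Define
$$F(W)=\sum_{\xi,y}y\,f(x(\xi,y,1);W).$$
If $F(W)\le0$, one of these four points is misclassified, so $L(W)\ge p/4$ under $\mathcal D_p$. We show that no update on a point with $\zeta=-1$ can increase $F$.

**1. The kernel computation.** For unit vectors with inner product $u$,
$$K(x,x'):=u\,\mathbb P_w(w^\top x\ge0,\ w^\top x'\ge0)=\frac u4+\chi(u),\qquad\chi(u)=\frac{u\arcsin u}{2\pi}.$$
The function $\chi$ is even, and increasing on $[0,1]$. Fix $\tilde x=x(\xi',y',-1)$, and put $\nu=yy'$ and $\omega=\xi\xi'yy'$. Then
$$\langle x(\xi,y,1),\tilde x\rangle=\xi\xi'(\alpha^2+\omega\kappa^2-\nu b^2).$$
As $(\xi,y)$ ranges over $\{\pm1\}^2$, so does $(\omega,\nu)$. Therefore
$$\sum_{\xi,y}yy'K(x(\xi,y,1),\tilde x)=\kappa^2-\big[\chi(1)-\chi(1-2b^2)\big]-\big[\chi(1-2\kappa^2)-\chi(1-2\kappa^2-2b^2)\big].$$
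The second bracket is nonnegative. The first is at least $\arccos(1-2b^2)/(2\pi)=\arcsin(b)/\pi\ge b/\pi$. Since $b=7\kappa^2$,
$$\sum_{\xi,y}yy'K(x(\xi,y,1),\tilde x)\le-\kappa^2.\tag{7}$$

**2. Finite width.** Let $A=28\lambda/\gamma$ and $r=A/\sqrt m$. With probability at least $1-\delta$ over the initialization, two things hold. First, Lemma 4.1 applies at all eight points. Second, by Hoeffding's inequality, for each pair of these points the fraction of neurons initially active on both is within $O(\Lambda/\sqrt m)=O(r)$ of its mean.

Consider any training sequence made of points with $\zeta=-1$. These points satisfy $yh(x)=\gamma$, so step 1 of Section 4.3, with $c_t=0$, keeps every iterate in $\mathcal B(A)$.

All but $O(mr)$ neurons keep their activations on all eight points throughout $\mathcal B(A)$. In step $t$, such a neuron changes the output at one of these points $x$ by exactly
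$$\frac{\eta q_t}m\,\tilde y_t\langle x,\tilde x_t\rangle\,\mathbb 1[w_{s,0}^\top x\ge0,\ w_{s,0}^\top\tilde x_t\ge0].$$
Any other neuron changes it by at most $\eta q_t/m$. By (7),
$$F(W_{t+1})-F(W_t)\le\eta q_t\big(-\kappa^2+O(r)\big)\le0 .$$
The last inequality holds because $r/\gamma^2$ is as small as desired when the constant in the width condition is large.

**3. Conclusion.** Negating all the $a_s$ negates $F(W_0)$, so $\mathbb P(F(W_0)\le0)\ge1/2$. This proves (a).

For (b), take $p=\min\{1,S/(4bn)\}$, and reflect points for as long as the budget allows. Reflecting all of them has expected cost $2bpn\le S/2$, so the budget suffices with probability at least $1/2$. This event is independent of the initialization, and $\frac12(\frac12-\delta)\ge\frac15$. ∎

### 4.5. Proof of Theorem 3.3

At these widths the weights may move far, but we show that their pre-activations move little. We may assume $n\ge\gamma^{-2}$, since otherwise the claim is trivial. Then $m\le n^2$.

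The training points are $\tilde x_t=x(\xi_t,y_t,-1)$. Write $w_s=(w_s^1,w_s^2,w_s^3)$, $u_s=\alpha w_s^1$, and
$$P_\xi(t)=\eta\sum_{i<t:\ \xi_i=\xi}q_iy_i .$$

**1. Initialization.** For a suitable absolute constant $C_2$, set
$$D=14\lambda/\gamma,\qquad P=5\big((C_0+1)\Lambda+2\kappa^2D+2\big)+2,$$
$$r_0=2C_2\kappa\Lambda+2\kappa^2D/\sqrt m,\qquad r_1=2r_0+2P/\sqrt m .$$
Both $\kappa^2D$ and $P$ are of order $\Lambda$, and $r_0\ge1/\sqrt m$. Moreover,
$$\sqrt m\,r_1^2\lesssim\sqrt m\,\gamma^2\Lambda^2+\Lambda^2/\sqrt m .$$
The width conditions make this quantity, and hence $r_1$, smaller than any prescribed constant.

Call neuron $s$ *stable* if $|u_{s,0}|>r_1$. By Gaussian and binomial tail bounds and Lemma 4.1(i), the following hold with probability at least $1-\delta/2$:

- $|w^2_{s,0}|,|w^3_{s,0}|\le C_2\Lambda$ for all $s$;
- $|f(\tilde x;W_0)|\le C_0\Lambda$ at the four training points;
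- each sign of $u_{s,0}$ is taken by at least $m/4$ stable neurons;
- the number $N$ of unstable neurons is $O(mr_1)$, so that $3r_1N/\sqrt m\le1$.

We prove by induction on $T$ that
$$\eta\sum_{i<t}q_i\le D\quad\text{and}\quad|P_{\pm1}(t)|\le P\qquad\text{for all }t\le T.\tag{8}$$
This is clear for $T=0$. Assume it for some $T<n$.

**2. Pre-activations up to time $T$.** The coordinates $w_s^2$ and $w_s^3$ have moved by at most $\kappa D/\sqrt m$ and $bD/\sqrt m$, respectively. So the pre-activation at $x(\xi,y,-1)$ is within $r_0$ of $\xi u_s$.

While $\xi u_s>r_0$, the neuron is therefore active exactly on the training points with first sign $\xi$. During that time, the increments of $u_s$ equal $a_s\xi\alpha^2/\sqrt m$ times those of $P_\xi$. A single step changes $u_s$ by at most $1/\sqrt m\le r_0$, so $u_s$ cannot jump across $[-r_0,r_0]$.

It follows that a stable neuron of sign $\xi$ keeps its activations and satisfies
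$$u_{s,t}=u_{s,0}+a_s\xi\alpha^2P_\xi(t)/\sqrt m .$$
For an unstable neuron, each excursion outside $[-r_0,r_0]$ begins with $|u_s|\le r_1$ and moves $u_s$ by at most $2P/\sqrt m\le r_1$. Its pre-activations thus stay within $3r_1$ of zero. The absolute contributions of all unstable neurons to the output sum to at most $1$.

**3. Closing the induction.** For $t\le T$, step 2 gives
$$|\langle g_t,W_0\rangle|\le C_0\Lambda+2,\qquad\langle g_t,\bar U\rangle=\kappa\cdot(\text{fraction of active neurons})\ge\gamma/2 .$$
Lemma 4.2 with $c_t=0$ and $S=k=0$ yields $\eta\sum_{i\le T}q_i\le D$.

Let $\pi_\xi\ge1/4$ be the fraction of neurons that are stable with sign $\xi$. For $\tilde x=x(\xi,y,-1)$ and $t\le T$, step 2 also gives
$$\big|f(\tilde x;W_t)-\pi_\xi\alpha^2P_\xi(t)\big|\le C_0\Lambda+2\kappa^2D+2 .$$
Since $\pi_\xi\alpha^2\ge1/5$, the inequality $P_\xi(t)\ge P-2$ implies $f(\tilde x;W_t)\ge\Lambda$. Only an example with $y_t=1$ can increase $P_\xi$, and in this range it does so by at most $e^{-\Lambda}\le1/n$. A step that starts below $P-2$ ends below $P-1$. Hence $P_\xi(T+1)\le P$. The lower bound is symmetric, so (8) holds for all $T\le n$.

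**4. Clean error.** The points $x_t$ and $\tilde x_t$ differ only in the third coordinate. Therefore
$$|f(x_t;W_t)-f(\tilde x_t;W_t)|\le2b(C_2\Lambda\sqrt m+bD)\lesssim\gamma^2\Lambda\sqrt m .$$
The upper bound on $m$ makes the left side at most $1$. Each mistake on a clean example then has $q_t\ge1/(1+e)$, so there are $O(D/\eta)$ such mistakes. The attack is online, and (1) at level $\delta/2$ completes the proof. ∎

### 4.6. Proof of Theorem 3.5

It suffices to obtain each of the two terms separately.

**1. The sampling term.** This is the classical shattering argument and needs no attack. Let $N=\lfloor1/(4\gamma^2)\rfloor\ge4$, and give $e_1,\dots,e_N$ independent uniform labels $y_i$. Assumption 1 holds with $\bar v\equiv\sum_iy_ie_i/\sqrt N$.

Spread mass $p=\min\{1,(N-1)/(2n)\}$ evenly over $e_2,\dots,e_N$, and put the rest on $e_1$. Each of $e_2,\dots,e_N$ is absent from the sample with probability at least $1/2$. So the expected error, averaged over the labels, is at least $p/4$.

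**2. The poisoning term.** For $\theta\in\{\pm1\}$, define a distribution as follows. With probability $1-p$, the example is $(e_3,+1)$. Otherwise $y$ is uniform and
$$x=\sqrt{1-9\gamma^2}\,e_1+3\theta y\gamma\,e_2 .$$
Assumption 1 holds with $\bar v\equiv(\theta e_2+e_3)/\sqrt2$. The errors of any classifier under the two distributions sum to at least $p$.

The adversary erases the second coordinate, at cost $3\gamma$ per affected example, while its budget lasts. Take $p=\min\{1,S/(6\gamma n)\}$, and couple the two samples through their labels and mixture choices. With probability at least $1/2$ the budget suffices, and the two poisoned samples are then identical. So one value of $\theta$ forces expected error at least $p/4$.

For the last claim, take $p=1$ and erase every second coordinate. The poisoned samples then always coincide. ∎

## 5. Discussion and Future Work

Up to logarithms, these results identify the worst-case cost of clean label poisoning under Assumption 1. SGD on a wide network tolerates perturbations of size $\gamma^2$ per example, and pays $S/(\gamma^2n)$ for a total budget $S$. The best possible algorithm tolerates size $\gamma$ and pays $S/(\gamma n)$, and a per-neuron projection achieves this.

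Three questions remain. First, we do not claim that the term $k/(\gamma n)$ for arbitrary replacements is optimal. Second, Theorems 3.2 and 3.3 place the transition in our example between widths of about $\gamma^{-4}$ and $\gamma^{-8}$, but do not locate it. Third, Lemma 4.1(v) relies on the adversary not seeing the initialization. Networks near initialization are sensitive to test-time perturbations chosen with knowledge of the weights (Wang et al., 2022), so the rates may change in that stronger model.
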